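# Variable Metric Relaxation Methods: The Cost of Not Knowing the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent system of linear inequalities is given by a fixed rule which returns a violated inequality at each infeasible point. Suppose that, in some unknown ellipsoidal metric $H$, the distance to the returned halfspace is always at least $\mu$ times the distance to the solution set. Goffin's conceptual algorithm, which knows $H$, then converges at the rate $(1-\mu^2)^{1/2}$. We give a method with rank two updates which knows $\mu$ but not $H$, and which has the same asymptotic rate. It reduces the $H$-distance to the solution set by a factor $\varepsilon$ in $O(\mu^{-2}\ln(2K/(\mu\varepsilon)))$ steps, where $K$ is Kaporin's condition number of $H$. For $\varepsilon\le\mu\le1/2$, no deterministic method has a dimension-free bound of smaller order. For a unique solution, and residuals comparable to distances, we find the optimal order in terms of a log-determinant divergence. No bound of this kind holds if the oracle returns instead the most distant inequality in a metric chosen by the method.

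## 1. Introduction

In smooth optimization, Newton's method is the gradient method in the right metric, and a quasi-Newton method finds that metric on its own. After an initial delay, it converges superlinearly, as if the metric had been supplied.

For linear inequalities the first order method is the relaxation method of Agmon [1] and Motzkin and Schoenberg [18]. Goffin [11] described the analogue of Newton's method, which is relaxation in a well chosen ellipsoidal metric. Its rate is $(1-\mu^2)^{1/2}$, where $\mu$ is a condition number in that metric, and he showed that $\mu\ge1/n$ can be achieved for every consistent system in $R^n$. The algorithm is conceptual, because the metric is not known.

The implementation proposed in [11,12] is the ellipsoid method. Its guaranteed rate, about $1-1/(2n^2)$, corresponds to the worst value of $\mu$, and does not improve when a much better metric exists. The best cutting plane methods [15,23] spend a number of steps proportional to $n$ on each digit of accuracy. The bounds for rescaled perceptron methods [5,8] also grow with $n$.

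We therefore ask: *can a method converge at the rate which the conceptual algorithm has on the given system, without knowing the metric, and how many extra steps does this cost?*

The closest results known to us concern smooth problems. Kaporin [16] bounded the number of conjugate gradient steps by the logarithm of a ratio of trace to determinant. Dunagan and Harvey [7] built preconditioners for linear equations by rank one updates. The methods of [9,17] compete with a best preconditioner for smooth convex functions. In the nonsmooth case, Guo and Lewis [13] study how the BFGS update and Shor's space dilation [21] improve a metric, largely by experiment. Charisopoulos and Davis [3] obtain local superlinear convergence, with cycles of up to $n$ steps. We know of no earlier method which attains the rate of an unknown metric from separating halfspaces alone. There are then no secant equations, and no function values by which to measure progress.

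In section 2 we define selection rules and their depth $\mu$ in a metric, and recall the conceptual algorithm.

Section 3 contains the main result. We show that a run of the relaxation method which falls behind the conceptual rate yields a linear inequality on the unknown matrix, and hence a rank two correction. For a fixed selection rule and known $\mu$, the resulting method has the conceptual rate asymptotically. The extra term in its iteration bound is $O(\mu^{-2}\ln K)$.

In section 4 we assume that the solution is unique and that residuals are comparable to distances. The extra term is then logarithmic in every eigenvalue of the unknown matrix.

In section 5 we show that the rate is the best possible for deterministic methods when the dimension is unrestricted. For $\mu\le1/2$, so are the orders of both extra terms.

In section 6 we show that the hypothesis on the rule cannot be replaced by a hypothesis on the system. Given the maximal distance rule in metrics of its own choice, a deterministic method may need more than $n/4$ steps where the conceptual algorithm needs $O(\ln n)$.

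Arithmetic is exact throughout.

## 2. Relaxation methods and selection rules

Let $(a^i,x)\le b_i$, $i\in M$, be a system of linear inequalities in $R^n$ with a nonempty solution set $P$. The index set may be infinite. The starting point $x^0$ is not in $P$.

A *metric* is a positive definite symmetric matrix $H$. It measures points, normals and distances by
$$\|x\|_H=(x^tH^{-1}x)^{1/2},\qquad |a|_H=(a^tHa)^{1/2},\qquad \gamma(x,H)=\min_{p\in P}\|x-p\|_H .$$
Thus $(a,x)\le|a|_H\|x\|_H$. The Euclidean norm is written $\|\cdot\|$.

A *selection rule* assigns to each $x\notin P$ an inequality $(a,\cdot)\le b$ of the system with positive residual $r=(a,x)-b$. We call this inequality the *cut* at $x$. Its *depth* in $H$ is $r/|a|_H$, which never exceeds $\gamma(x,H)$. A *consultation* at $x$ returns the cut, or reports that $x\in P$.

**Definition 2.1.** Let $0<\mu\le1$. A rule is *$\mu$-deep in $H$* if every cut satisfies
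$$r/|a|_H\ge\mu\,\gamma(x,H).$$
It is *$\mu$-sharp in $H$* if every cut satisfies $|a|_H\le1$ and $r\ge\mu\,\gamma(x,H)$. We write $\theta=(1-\mu^2)^{1/2}$.

A sharp rule is deep. Being deep does not depend on the scaling of $H$ or of the inequalities.

Let $H=TT^t$. In the notation of [11], the rule which selects a most distant halfspace in the metric $H$ is $\mu^*(T^{-1}P)$-deep. The maximal residual rule, which uses no metric, is $\tilde\mu(T^{-1}P)$-deep. A convex inequality $f(x)\le0$ is also covered, with $a\in\partial f(x)$ and $r=f(x)$. The step below is then Polyak's [20].

**Algorithm 1: the conceptual method.**

1. Set $x=x^0$.
2. Consult at $x$; if $x\in P$, stop.
3. Set $x\leftarrow x_+=x-rHa/|a|_H^2$, and go to 2.

**Lemma 2.2** [1,11]. *For any metric $H$ and every $p\in P$, a step of Algorithm 1 satisfies*
$$\|x_+-p\|_H^2\le\|x-p\|_H^2-r^2/|a|_H^2 .$$
*If the rule is $\mu$-deep in $H$, then $\gamma(x_+,H)\le\theta\,\gamma(x,H)$.*

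*Proof.* Expand the square and use $(a,x-p)\ge r$. For the second statement take $p$ nearest to $x$. QED

The distance from the initial metric $I$ to $H$ will be measured by Kaporin's number [16] (see also [6]),
$$K(H)=(\operatorname{Tr}H/n)^n/\det H\ \ge1 .$$
It does not depend on the scale of $H$. If $k$ eigenvalues of $H$ lie in $[1/\kappa,1]$ and the others equal one, then $\ln K(H)\le k\ln\kappa$, whatever the dimension.

**Lemma 2.3.** *Let an $n\times n$ matrix have positive eigenvalues, trace at most $n$, and determinant at least $1/K$. Then its determinant is at most one, and its eigenvalues lie in $[1/(eK),\,4K/e]$.*

*Proof.* The first claim is the arithmetic-geometric mean inequality. The numbers $\lambda-1-\ln\lambda$ are nonnegative, and their sum over the eigenvalues is at most $\ln K$. Each is at least $-1-\ln\lambda$. Each is also at least $\ln(e\lambda/4)$, because $\lambda/2-1\ge\ln(\lambda/2)$. QED

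## 3. An implementation at the conceptual rate

The method runs Algorithm 1 in a trial metric $G$, and remembers one earlier iterate $y$, the *anchor*. The cut at $y$ is stored as $c=a/r$, and
$$d=1/|c|_G$$
always denotes its depth in the current metric.

If the rule were $\mu$-deep in $G$, the squared depths of all cuts from $y$ onward would add up to at most $d^2/\mu^2$, by Lemma 2.2. The variable $R$ records what is left of a slightly larger allowance. When too little is left, the metric is corrected and the method returns to the anchor.

**Algorithm 2.** The parameters are $\mu$ and $\eta\in(0,1]$.

1. Set $G=I$ and $x=y=x^0$. Take $c$ from the cut at $x^0$, and set $R=(1+2\eta)d^2$.
2. Consult at $x$; if $x\in P$, set $y=x$ and stop. Otherwise set $\delta=r/|a|_G$.
3. If $(1+2\eta)\delta^2\le R$, set $y\leftarrow x$, $c\leftarrow a/r$, $R\leftarrow(1+2\eta)\delta^2$.
4. Set $x\leftarrow x-rGa/|a|_G^2$ and $R\leftarrow R-\mu^2\delta^2$.
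5. If $R<\eta d^2$, *update*: with $s=y-x$, replace $G$ by $G_+$, where
$$G_+^{-1}=G^{-1}+\frac{\eta}{2}\,\frac{cc^t}{|c|_G^2}-\frac{\eta}{2(1+\eta)}\,\frac{G^{-1}ss^tG^{-1}}{\|s\|_G^2},$$
and then set $x\leftarrow y$ and $R\leftarrow(1+2\eta)d^2$, using the new value of $d$.
6. Go to 2.

An iteration consists of steps 2 to 6. It costs $O(n^2)$ operations if both $G$ and $G^{-1}$ are stored. The cut at the anchor is already known, so $N\ge1$ iterations need at most $N$ consultations.

The first correction term shrinks the ellipsoid across a cut, and the second stretches it along a displacement. In this they resemble the primal and dual ellipsoid principles of [11, §6].

In the rest of this section the rule is $\mu$-deep in $H$, and $K=K(H)$.

**Lemma 3.1.** *At every update, $s\ne0$ and*
$$\frac{|G^{-1}s|_H^2}{\|s\|_G^2}\ \ge\ (1+\eta)\,\frac{|c|_H^2}{|c|_G^2}.$$

*Proof.* The point $x$ has been reached from $y$ by steps of Algorithm 1 in the metric $G$. Let $S$ be the sum of their squared depths. Then $R=(1+2\eta)d^2-\mu^2S$, so the test in step 5 gives
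$$\mu^2S>(1+\eta)/|c|_G^2 .$$

By Lemma 2.2, $\|y-p\|_G^2-\|y-s-p\|_G^2\ge S>0$ for every $p\in P$. Hence $s\ne0$, and
$$(G^{-1}s,\,y-p)\ \ge\ \tfrac12\big(S+\|s\|_G^2\big)\ \ge\ S^{1/2}\|s\|_G. \tag{1}$$
Take $p$ nearest to $y$ in the metric $H$. The left side of (1) is then at most $|G^{-1}s|_H\,\gamma(y,H)$. As the rule is $\mu$-deep, $\gamma(y,H)\le1/(\mu|c|_H)$. Thus
$$|G^{-1}s|_H^2/\|s\|_G^2\ge\mu^2S\,|c|_H^2,$$
and the lemma follows. QED

Combining many relaxation steps into one deep valid inequality, as in (1), is an idea used by Chubanov [4]. The point of Lemma 3.1 is that both cuts are measured from the same point $y$. The unknown distance $\gamma(y,H)$ therefore cancels, leaving an inequality which is linear in $H$. This permits a trace and determinant argument of the kind used for smooth quasi-Newton methods [2].

**Lemma 3.2.** *At every update, $G_+$ is positive definite, $d^2$ grows by a factor of at most $3/2$, and*
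$$\operatorname{Tr}(G_+^{-1}H)\le\operatorname{Tr}(G^{-1}H),\qquad \det(G_+^{-1}H)\ge e^{\eta^2/9}\det(G^{-1}H).$$

*Proof.* Put $\alpha=\eta/2$ and $\beta=\alpha/(1+\eta)$. Then
$$G^{1/2}G_+^{-1}G^{1/2}=I+\alpha uu^t-\beta vv^t$$
with unit vectors $u$ and $v$. The eigenvalues of this matrix lie in $[1-\beta,1+\alpha]\subset(0,3/2]$, which proves the first two claims. Its determinant is
$$(1+\alpha)(1-\beta)+\alpha\beta(u,v)^2\ \ge\ \Big(1-\frac{\eta^2}{(2+\eta)^2}\Big)^{-1}\ \ge\ e^{\eta^2/9}.$$
The trace of $G^{-1}H$ changes by
$$\alpha\,|c|_H^2/|c|_G^2-\beta\,|G^{-1}s|_H^2/\|s\|_G^2,$$
which is not positive, by Lemma 3.1. QED

**Theorem 3.3.** *Let the rule be $\mu$-deep in $H$, and put*
$$U=9\eta^{-2}\ln K,\qquad \theta_\eta=\big(1-\mu^2/(1+2\eta)\big)^{1/2}.$$
*Algorithm 2 makes at most $U$ updates. Unless it has stopped at a point of $P$, its anchor $y^N$ after $N$ iterations satisfies*
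$$\gamma(y^N,H)\ \le\ \frac{2K}{\mu}\Big(\frac5\eta\Big)^{(U+1)/2}\theta_\eta^{\,N-U}\,\gamma(x^0,H).$$

*Proof.* Scale $H$ so that $\operatorname{Tr}H=n$, and thus $\det H=1/K$. By Lemma 3.2, after $k$ updates $G^{-1}H$ has trace at most $n$ and determinant at least $e^{k\eta^2/9}/K$. Lemma 2.3 gives $k\le U$. It also shows that the eigenvalues of $G^{-1}H$ always lie in $[1/(eK),4K/e]$.

At the start of every iteration, $\eta d^2\le R\le(1+2\eta)d^2$. Step 3 does not increase $d$, and it replaces $R$ by
$$R'=\min\{R,(1+2\eta)\delta^2\}.$$
Step 4 subtracts $\mu^2\delta^2\ge\mu^2R'/(1+2\eta)$. An iteration without an update therefore multiplies $R$ by at most $\theta_\eta^2$.

An iteration with an update ends with a value at most $3\cdot\frac32d^2\le5R/\eta$, where $d$ and $R$ are the values at its start. Initially $R\le3d_0^2$. So the depth $d_N$ of the anchor after $N$ iterations satisfies
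$$d_N\le(5/\eta)^{(U+1)/2}\,\theta_\eta^{\,N-U}\,d_0. \tag{2}$$

It remains to compare depths with distances. Let $c^0$ and $c^N$ be the first and the last values of $c$. The eigenvalue bounds give
$$\gamma(y^N,H)\le\frac1{\mu|c^N|_H}\le\frac{(eK)^{1/2}}{\mu}\,d_N,\qquad d_0\le\frac{(4K/e)^{1/2}}{|c^0|_H}\le(4K/e)^{1/2}\gamma(x^0,H). \tag{3}$$
Combine (2) and (3). QED

Since $H$ does not enter the algorithm, the theorem holds at once for all metrics in which the rule is $\mu$-deep. If $I$ is one of them, no update is ever made.

**Corollary 3.4.** *Let $\eta=1$ and $0<\varepsilon<1$. Then $\gamma(y^N,H)\le\varepsilon\,\gamma(x^0,H)$ as soon as*
$$N\ \ge\ \mu^{-2}\Big(60\ln K+6\ln\frac5{\mu\varepsilon}\Big).$$

*Proof.* Here $U=9\ln K$ and $\theta_1\le e^{-\mu^2/6}$. The factor before $\theta_1^{N-U}$ in Theorem 3.3 is at most $5K^{8.5}/\mu$. QED

To recover the exact rate, let $\eta$ decrease in stages. Stage $j=0,1,\dots$ consists of $8^j$ iterations with $\eta=2^{-j}$. Each stage keeps $G$, $y$ and $c$ from the previous one, and starts with $x=y$ and $R=(1+2\eta)d^2$.

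**Corollary 3.5.** *The staged method satisfies*
$$\gamma(y^N,H)\le\big((1-\mu^2)^{1/2}+o(1)\big)^N\gamma(x^0,H)\qquad(N\to\infty),$$
*where the term $o(1)$ depends only on $N$, $\mu$ and $K$.*

*Proof.* Lemma 3.2 applies to every update. Hence (3) remains valid, and stage $j$ has at most $9\cdot4^j\ln K$ updates.

We have $\theta_\eta^2\ge2\eta/3$. By (2), any initial $N_j$ iterations of stage $j$ therefore multiply $d$ by at most
$$\theta_{2^{-j}}^{\,N_j}\exp\big(C(j+1)4^j\big),$$
where $C$ depends only on $K$. If iteration $N$ lies in stage $J\ge1$, then $N>8^{J-1}$, so the arguments of these exponentials add up to $O(J4^J)=o(N)$. Finally, $\theta_{2^{-j}}$ decreases to $\theta$. QED

**Example 3.6.** Let $f(x)=h(x)+\|A(x-x^*)\|$. Here $h$ is convex and 1-Lipschitz, $h(x^*)=0$, and $h(x)\ge\nu\|x-x^*\|$ with $\nu>0$. The unknown matrix $A$ has rank $k$ and norm $\kappa\ge2$.

With $H^{-1}=I+A^tA$, every subgradient has $|a|_H\le\sqrt2$, and $f(x)\ge\nu\|x-x^*\|_H$. So the subgradient rule is $(\nu/\sqrt2)$-deep in $H$, and $K\le(1+\kappa^2)^k$. Algorithm 2 needs
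$$O\Big(\nu^{-2}\big(k\ln\kappa+\ln\tfrac{2}{\nu\varepsilon}\big)\Big)$$
consultations. For each digit of accuracy, the usual bound for Polyak's method is of order $\kappa^2/\nu^2$, and that for cutting plane methods is of order $n$.

**Remark 3.7.** If $\mu$ is unknown, run copies of Algorithm 2 with the guesses $2^{-j}$, $j\ge1$. Let copy $j$ make one iteration in every round whose number is divisible by $j^2$. The first copy with $2^{-j}\le\mu$ reaches the accuracy of Corollary 3.4, and the total cost up to that time exceeds the bound there by a factor $O(\ln^2(2/\mu))$.

## 4. Systems with a unique solution

The number $\ln K$ is logarithmic in the small eigenvalues of $H$, but not in the large ones. If one eigenvalue is $\lambda$ and the others equal one, then $\ln K$ tends to $\lambda-1-\ln\lambda$ as $n\to\infty$.

When $P=\{x^*\}$ and the rule is sharp, $\ln K$ can be replaced by $\Delta(H)=\Delta(I,H)$, where
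$$\Delta(G,H)=\ln\det\frac{G+H}2-\frac12\ln\det G-\frac12\ln\det H\ \ge0 .$$
This is the S-divergence [22]; the same potential is used for linear equations in [7]. In terms of the eigenvalues of $H$,
$$\Delta(H)=\sum_i\ln\frac{\lambda_i^{1/2}+\lambda_i^{-1/2}}2\le\frac12\sum_i|\ln\lambda_i| .$$

**Lemma 4.1.** *Let $a\neq0$ and $s\ne0$. Each of the following updates keeps $G$ positive definite and lowers $\Delta(G,H)$ by at least $\ln(5/4)$:*

1. $G_+=G-\frac34Gaa^tG/|a|_G^2$, *if* $|a|_G\ge2|a|_H$;
2. $G_+=G+3ss^t/\|s\|_G^2$, *if* $\|s\|_G\ge2\|s\|_H$.

*Proof.* In the first case $G_+\succeq G/4$ and $\det G_+=\frac14\det G$. By the Cauchy–Schwarz inequality,
$$\frac{a^tG(G+H)^{-1}Ga}{|a|_G^2}\ge\frac{|a|_G^2}{|a|_G^2+|a|_H^2}\ge\frac45 .$$
Hence $\det(G_++H)\le\frac25\det(G+H)$, and $\Delta$ changes by at most $\ln\frac25+\ln2$.

The second case is the first one applied to $G^{-1}$ and $H^{-1}$, since $\Delta(G^{-1},H^{-1})=\Delta(G,H)$. QED

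The next algorithm keeps an anchor $y$, the residual $F$ of its cut, and a halfspace $V$ which contains $x^*$ but not $y$. Step 3.4 is Haugazeau's aggregation step [14].

**Algorithm 3.**

1. Set $G=I$ and $y=x^0$. Take $V$ and $F$ from the cut at $y$.
2. Let $x$ be the point of $V$ nearest to $y$ in the metric $G$. Put $s=x-y$ and $D=\|s\|_G$. Consult at $x$; if $x\in P$, stop.
3. Carry out the first of the following which applies, and go to 2.
   - 3.1. If $|a|_G>2$, make update 1 of Lemma 4.1.
   - 3.2. If $\mu D>2(F+r)$, make update 2 of Lemma 4.1.
   - 3.3. If $r\le F/2$, set $y\leftarrow x$, and take $V$ and $F$ from the cut at $x$.
   - 3.4. Otherwise, among the points of $V$ which satisfy the cut at $x$, let $z$ be the nearest to $y$ in the metric $G$. Set $V\leftarrow\{v:(G^{-1}(y-z),v-z)\le0\}$.

**Theorem 4.2.** *Let $P=\{x^*\}$, let the rule be $\mu$-sharp in $H$, and let $0<\varepsilon<1$. Then Algorithm 3 finds $x^*$, or an anchor with $\gamma(y,H)\le\varepsilon\,\gamma(x^0,H)$, within*
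$$O\Big(\mu^{-2}\big(\Delta(H)+\ln\tfrac2{\mu\varepsilon}\big)\Big)$$
*consultations. The implied constant is absolute.*

*Proof.* In step 3.1 we have $|a|_H\le1$. In step 3.2,
$$\|s\|_H\le\|x-x^*\|_H+\|y-x^*\|_H\le(r+F)/\mu<D/2 .$$
By Lemma 4.1, these two steps together occur at most $5\Delta(H)$ times.

Consider the effect of each step on $Z=1+\mu^2D^2/(9F^2)$.

- Step 3.1 decreases $G$, so it does not decrease $Z$.
- Step 3.2 gives $G_+\preceq4G$, so it divides $Z$ by at most four.
- Just before step 3.3 we have $\mu D\le3F$, so $Z\le2$. This step divides $Z$ by at most two.
- In step 3.4, $z\in V$ gives $\|z-y\|_G^2\ge D^2+\|z-x\|_G^2\ge D^2+r^2/4$. Also $F<2r$ and $\mu D\le6r$, so $9F^2+\mu^2D^2\le72r^2$. This step multiplies $Z$ by at least $1+\mu^2/288$.

Suppose that the algorithm does not stop. Then step 3.3 keeps occurring. Otherwise $G$, $y$ and $F$ would eventually be constant and $Z$ would be unbounded, although $D\le\|y-x^*\|_G$.

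Whether or not it stops, suppose that step 3.4 has been taken $m$ times when step 3.3 is taken for the $j$th time. Then
$$(1+\mu^2/288)^m\le4^{5\Delta(H)}2^j .$$
At that moment $\mu\gamma(y,H)\le F\le2^{-j}\gamma(x^0,H)$. Take $j=\lceil\log_2(1/(\mu\varepsilon))\rceil$.

If the algorithm stops before this, consider the last time that step 3.4 was taken. If the algorithm goes on to take step 3.3, the bound on $m$ applies already. If not, note that at the stop $x=x^*$, so $D=\|y-x^*\|_G$. Continue to apply update 2 with $s=x^*-y$, for the purpose of counting only, until $\mu\|s\|_G\le2F$. As $\|s\|_H\le F/\mu$, Lemma 4.1 covers these updates too. Each halves $D=\|s\|_G$, and at the end $Z\le2$. The same bound on $m$ follows. QED

## 5. Lower bounds

A *method with $N$ consultations* starts at $x^0=0$. It chooses each of $x^1,\dots,x^N$ deterministically from the answers at the preceding points, and its output is $x^N$. It may know $\mu$, and its arithmetic is not restricted. We may assume that it never consults twice at one point.

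The proofs use resisting oracles, in the manner of Nemirovsky and Yudin [19]. Throughout this section $0<\mu<1$ and $N\ge1$.

**Theorem 5.1.** *For every method with $N$ consultations there are a system of $n=2N$ inequalities in $R^n$, a maximal residual rule, and a metric $H$ in which this rule is $\mu$-sharp, such that*
$$K(H)\le\theta^{-4N},\qquad\gamma(x^N,H)\ge2^{-1/2}\gamma(x^0,H).$$

*Proof.* For a vector $\sigma\in\{-1,1\}^n$, take
$$\sigma_jx_j\ge1\quad(j=1,\dots,n),\qquad H=\theta^2I+\mu^2\sigma\sigma^t .$$
The diagonal entries of $H$ equal one, and $\det H\ge\theta^{2n}$. So every row has $|a|_H=1$, and $K(H)\le\theta^{-4N}$.

If $r>0$ is the maximal residual at $x$, then $x+r\sigma\in P$. Since $\|\sigma\|_H^2=n/(\theta^2+\mu^2n)\le\mu^{-2}$, the rule is $\mu$-sharp.

The signs are fixed as the method runs. At $x^q$, $q<N$, choose an index $j$ which maximizes $|x_j^q|$ among those not yet fixed. Fix $\sigma_j$ so that $\sigma_jx_j^q\le0$. No unfixed index can have a larger residual at $x^q$, whatever sign it receives later. Answer with a largest residual among the fixed indices.

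At the end, a set $J$ of $N$ indices is unfixed. Fix their signs so that $\sigma_jx^N_j\le0$. The inequality $\sum_{j\in J}\sigma_jx_j\ge N$ is valid on $P$, and has residual at least $N$ at $x^N$. Its normal has $|a|_H^2=\theta^2N+\mu^2N^2$. Therefore
$$\gamma(x^N,H)^2\ge\frac N{\theta^2+\mu^2N}\ge\tfrac12\|\sigma\|_H^2\ge\tfrac12\gamma(0,H)^2 .\qquad\text{QED}$$

**Theorem 5.2.** *Let $n=2N+1$. For every method with $N$ consultations, each of the following holds for some finite system with a unique solution, some metric $H$, and some rule which is $\mu$-sharp in $H$:*

1. $H=I$ *and* $\gamma(x^N,H)\ge\theta^N\gamma(x^0,H)$;
2. $\Delta(H)\le1+N\ln(1/\theta)$ *and* $\gamma(x^N,H)\ge2^{-1/2}\gamma(x^0,H)$.

*Proof.* When $x^q$ is produced, $0\le q\le N$, choose a unit vector $u_q$ orthogonal to $x^1,\dots,x^q$ and to $u_0,\dots,u_{q-1}$. For constants $\xi_j$ given below, put
$$x^*=\sum_{j=0}^N\xi_ju_j,\qquad z_q=\sum_{j<q}\xi_ju_j .$$

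It suffices to give, at each $x^q$ with $q<N$, a cut which is tight at $x^*$ and has depth at least $\mu\|x^q-x^*\|_H$. Its data $a$, $r$ and $|a|_H$ must not depend on $u_{q+1},\dots,u_N$. Such a cut can then be scaled to have $|a|_H=1$. Since $\mu<1$, compactness provides finitely many further inequalities, tight at $x^*$, which supply a sharp cut at every other $x\ne x^*$.

*Case 1.* Take $\xi_j=\mu\theta^j$ for $j<N$, and $\xi_N=\theta^N$. Then $\|x^*-z_q\|=\theta^q$, and in particular $\|x^*\|=1$. The vector $w=x^q-z_q$ is orthogonal to $u_q,\dots,u_N$, so
$$\|x^q-x^*\|^2=\|w\|^2+\theta^{2q}.$$
For $q=N$ this is the required bound. For $q<N$ take $a=w-\theta^qu_q$. Then $\|a\|=\|x^q-x^*\|$, and
$$r=(a,x^q-x^*)=\|w\|^2+\mu\theta^{2q}\ge\mu\|a\|\,\|x^q-x^*\| .$$

*Case 2.* Take $\xi_j=\mu\theta^{-j-1}$ for $j<N$, $\xi_N=\theta^{-N}$, and $H=I+x^*x^{*t}$. Then $1+\|z_q\|^2=\theta^{-2q}$. The only eigenvalue of $H$ different from one is $2\theta^{-2N}$, which gives the bound on $\Delta(H)$.

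At $x=x^q$ put
$$\alpha=1+(x,x^*)=1+(x,z_q),\qquad a=x-(\alpha/\xi_q)u_q .$$
Then $(a,x^*)=-1$ and $r=(a,x-x^*)=1+\|x\|^2$. For every $v$,
$$(v,x-x^*)\le\|v\|\,\|x\|+|(v,x^*)|\le r^{1/2}|v|_H,$$
so $\|x-x^*\|_H\le r^{1/2}$. The Cauchy–Schwarz inequality also gives $\alpha^2\le r\theta^{-2q}$, whence
$$|a|_H^2=r+\alpha^2/\xi_q^2\le r\big(1+\theta^{-2q}/\xi_q^2\big).$$
For $q<N$ the right side equals $r/\mu^2$, so the depth is at least $\mu r^{1/2}$, as required. For $q=N$ it equals $2r$. Thus $\gamma(x^N,H)\ge2^{-1/2}$, while $\gamma(0,H)\le1$. QED

Case 1 shows that the rate in Corollary 3.5 cannot be improved by a bound independent of the dimension, even if $H$ is known.

**Corollary 5.3.** *Let $0<\varepsilon\le\mu\le1/2$ and $L\ge0$. Consider all rules, in all dimensions, which are $\mu$-deep in a metric $H$ with $\ln K(H)\le L$. The least $N$ for which a deterministic method can guarantee $\gamma(x^N,H)\le\varepsilon\,\gamma(x^0,H)$ is*
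$$\Theta\big(\mu^{-2}(L+\ln(1/\varepsilon))\big).$$
*The same holds for $\mu$-sharp rules with a unique solution and $\Delta(H)\le L$.*

*Proof.* The upper bounds are Corollary 3.4 and Theorem 4.2.

For the lower bounds, note that $\ln(1/\theta)\le\mu^2$. In both classes, Theorem 5.2(1) gives $N\ge\mu^{-2}\ln(1/\varepsilon)$. In the first class, Theorem 5.1 gives $N\ge\mu^{-2}L/4$. In the second, Theorem 5.2(2) gives $N\ge\mu^{-2}(L-1)$. QED

Uniqueness of the solution cannot be dropped from Theorem 4.2. With $N=\lceil\mu^{-4}\rceil$ and $\mu\to0$, the metric of Theorem 5.1 has $\Delta(H)=O(\ln(1/\mu))$. Yet more than $\mu^{-4}$ consultations are needed to halve the distance.

## 6. The maximal ellipsoidal distance rule

In [11] the metric plays two parts: it determines the step, and it selects the cut. We have shown that the first part can be learned. We now show that the second cannot be learned at a comparable cost.

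Let a method choose, at each consultation, both a point $x$ and a metric $G$. The oracle returns an inequality which maximizes $((a^i,x)-b_i)/|a^i|_G$, and may break ties as it likes. Methods are deterministic and Borel measurable.

**Lemma 6.1.** *Let $C\subset R^n$ be open and convex, let $B$ be the unit ball, and let $\zeta>0$. A standard Gaussian vector lies in $(C+\zeta B)\setminus C$ with probability at most $2n^{3/2}\zeta$.*

*Proof.* Let $u$ be in this set. Choose a unit vector $v$ with $(v,w)\le(v,u)$ for all $w\in C$, and a coordinate $j$ with $|v_j|\ge n^{-1/2}$. One of the points $u\pm2\zeta n^{1/2}e_j$ lies outside the convex set $C+\zeta B$.

On any line parallel to $e_j$, the points of $C+\zeta B$ with this property have total length at most $4\zeta n^{1/2}$. The one-dimensional Gaussian density is less than $1/2$. Sum over $j$. QED

**Theorem 6.2.** *Let $n$ be sufficiently large. For every such method with $N\le n/4$ consultations, there are a finite system with a unique solution $x^*$ and a metric $H$ with the following properties.*

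1. *The maximal distance rule of $H$ is $\frac13$-deep in $H$.*
2. *Both $K(H)$ and the ratio of the extreme eigenvalues of $H$ are at most $3n^7$.*
3. *For some admissible answers of the oracle, $\|x^N-x^*\|\ge\frac12\|x^0-x^*\|$.*

*Proof.* Put $m=\lfloor n/2\rfloor$ and $\zeta=n^{-3}$. Let $W$ be a finite set of unit vectors with $\max_{w\in W}(w,v)\ge\|v\|/2$ for all $v$. Let $u_0,\dots,u_m$ and $x^*$ be independent standard Gaussian vectors. The system is
$$\pm(u_i,x-x^*)\le0\quad(1\le i\le m),\qquad\qquad(\pm u_0+\zeta w,\,x-x^*)\le0\quad(w\in W).$$

Take $H^{-1}=\zeta^2I+u_0u_0^t$. The normals of the second group satisfy $|a|_H\le\sqrt2$. With $v=x-x^*$, the largest residual in that group is at least
$$|(u_0,v)|+\zeta\|v\|/2\ge\|v\|_H/2 .$$
This proves uniqueness and property 1. Both numbers in property 2 are at most $1+\|u_0\|^2/\zeta^2$, so that property holds if $\|u_0\|^2\le2n$.

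For a finite set $Y$ of vectors, the *run on $Y$* is the run of the method on the inequalities $\pm(u,x-x^*)\le0$, $u\in Y$. Ties are broken by the lexicographic order of the normals. If the largest residual is zero, an inequality is selected in the same way, and the method continues in some fixed manner. Removing from $Y$ a vector which is never selected does not change the run.

Consider the run on $Y=\{u_1,\dots,u_m\}$. Let $(x^q,G_q)$ be its consultations and $d_q\ge0$ the depths returned, for $q<N$. The sets
$$C_q=\{u:(u,x^q-x^*)>d_q|u|_{G_q}\}$$
are open, convex, and independent of $u_0$.

We use the leave-one-out argument of [10]. The run on $Y\cup\{u_0\}$ selects at most $N$ vectors. By symmetry, it selects $u_0$ with probability at most $N/(m+1)\le1/2$. If it does not, it coincides with the run on $Y$, and $u_0$ lies in none of the $2N$ sets $\pm C_q$. By Lemma 6.1, with probability at least $1/2-n^{-1/2}$, $u_0$ lies in none of the sets $\pm C_q+\zeta B$.

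In that event, no inequality of the second group has depth above $d_q$ at $(x^q,G_q)$. One of them is violated if $x^q\ne x^*$, and then $d_q>0$. Provided that no $x^q$ equals $x^*$, the run on $Y$ is therefore an admissible run on the whole system.

This run depends on $x^*$ only through its projection on the span of $Y$. Given $Y$ and that projection, the other component of $x^*$ is standard Gaussian in dimension $n-m\ge n/2$. So almost surely no $x^q$ equals $x^*$. By Chebyshev's inequality, with probability $1-O(1/n)$,
$$\|x^N-x^*\|^2\ge n/3,\qquad\|x^*\|^2\le4n/3,\qquad1\le\|u_0\|^2\le2n .$$
For large $n$, all these events occur together with positive probability. QED

On this system the conceptual algorithm halves the Euclidean distance to $x^*$ in $O(\ln n)$ steps. So does Algorithm 2, if it is given the cuts selected in $H$. The obstacle is that the good inequalities are never shown to the method.

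## 7. Conclusions

For a fixed selection rule of known depth $\mu$, the rate of the conceptual algorithm can be attained asymptotically without knowing the metric. When $\mu\le1/2$ and the dimension is unrestricted, the cost of not knowing it is of order $\mu^{-2}\ln K$ for deterministic methods. For sharp rules with a unique solution it is of order $\mu^{-2}\Delta$. A good condition number of the system is not enough by itself: the cuts actually received must be deep in one common metric.

These bounds improve on those of cutting plane methods when $\mu^{-2}$ is small compared with $n$, and either few directions are badly scaled or high accuracy is required. They give no improvement when $\mu$ is near $1/n$.

We have not treated rounding, inconsistent systems, or cuts whose residual is unknown. The last case includes the minimization of a convex function with an unknown optimal value.
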